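# Weak feature size, Whitehead torsion and homeomorphic support estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which topological properties of a support in $\mathbb R^d$ can be estimated with a sample size that depends on its weak feature size and on the mass of small balls, but not on its curvature. We give an estimator that recovers a smooth compact domain up to an h-cobordism of its boundary. It is isotopic to the support when $d\le 3$, and when $d\ge 6$ and the Whitehead group of the boundary vanishes. For $d\ge 10$ we prove that nothing more can be recovered: an isotopy invariant can be estimated uniformly if and only if h-cobordisms preserve it. For every $d\ge 8$ there is a bounded class of smooth domains, with weak feature size bounded below on both sides of the boundary, on which every estimator of the homeomorphism type has worst-case error probability one at every sample size.

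## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a distribution $P$ with compact support $S\subset\mathbb R^d$. An estimator of $S$ can be judged by its Hausdorff distance to $S$, by the measure of the symmetric difference, or by whether it has the topology of $S$. This paper concerns the last criterion.

The classical estimator is the union of balls of Devroye and Wise [14]. Aaron and Bodart [2] studied the local convex hull
$$\hat H_r=\bigcup_{X\in\mathcal X_n}\operatorname{conv}\big(B(X,r)\cap\mathcal X_n\big).$$
They assume that balls of some radius roll freely inside and outside $S$, and that the density vanishes at most polynomially at the boundary. For suitable radii, they prove that $\hat H_r$ and $\partial \hat H_r$ are eventually almost surely homeomorphic to $S$ and $\partial S$. The rolling radius bounds the curvature, and the sample has to be dense at that scale. The reach plays the same role for submanifolds [1, 3, 26].

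A sharp ridge makes the rolling radius tiny without affecting the topology. The size of the topological features is measured instead by the *weak feature size* of Chazal and Lieutier [12], the smallest critical value of the distance to $S$. It is the first radius $t$ at which a local convex hull $\operatorname{conv}(S\cap B(x,t))$ contains a point at distance $t$ from $S$ [5].

A sample that is dense at this scale determines the homology and the homotopy type of the small offsets of $S$ [12, 13]. Isotopy results are known for surfaces in $\mathbb R^3$ [7], and in all dimensions under a lower bound on the $\mu$-reach, which also excludes almost critical points [9, 10]. To our knowledge, it was not known whether the weak feature size alone suffices for homeomorphic reconstruction.

We show that in high dimension it does not, and that the only obstruction is Whitehead torsion. On the positive side, we estimate a smooth support up to an h-cobordism attached to its boundary, with a sample size free of curvature. This part combines the interleaving argument of [12] with the invertible cobordisms of Stallings [27].

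The main contribution is the converse. For $d\ge 10$, all the h-cobordisms on any smooth domain can be hidden from the statistician while the weak feature size stays bounded below on both sides of the boundary. For $d\ge8$ this produces infinitely many non-homeomorphic supports that cannot be told apart.

The construction draws on two classical phenomena. The first is Milnor's h-cobordant manifolds distinguished by Reidemeister torsion [24]. The second is Whitney's function that is not constant on an arc of critical points [28], whose analogue for distance functions is due to Ferry [17]. We turn Whitney's idea into an operator that preserves the absence of critical points, preserves a Whitehead torsion, and whose iterates contract $C^2$ distances.

Dranishnikov, Ferry and Weinberger [15] found arbitrarily close non-homeomorphic manifolds with a common contractibility function. Their mechanism is different: their limits are infinite-dimensional and the simple homotopy type is preserved. Our examples lie in a fixed Euclidean ball, and the simple homotopy type changes.

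Section 2 contains the framework and the statements. Theorem 1, on the estimator, is proved in Section 3. Theorem 2, the construction, is proved in Section 4. Section 5 derives the minimax Theorems 3 and 4, and Section 6 lists what remains open.

## 2 General framework and main results

### 2.1 Notation and geometrical concepts

We assume $d\ge2$. For a closed set $K$, let $d_K$ be the distance to $K$ and let $K^t=\{d_K\le t\}$ be its offset. We write $|K|$ for Lebesgue measure and $d_H$ for Hausdorff distance. Balls are closed, and $D^k$ is the unit ball of $\mathbb R^k$.

A *smooth domain* is a nonempty compact $C^\infty$ submanifold with boundary of $\mathbb R^d$, of dimension $d$, not necessarily connected. Two domains are *isotopic* if a smooth isotopy of $\mathbb R^d$ carries one onto the other. We use general position, isotopy extension, and uniqueness of collars and tubular neighbourhoods as in [22].

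**Definition 1.** Let $K$ be compact. A point $x\notin K$ is *critical* for $K$ if it lies in the convex hull of its nearest points in $K$. The *weak feature size* $\operatorname{wfs}(K)\in[0,\infty]$ is the infimum of $d_K$ over the critical points.

**Proposition 1** (see [9, 19] for (i)–(iii) and [18] for (iv)).

(i) *A point $x\notin K$ is not critical if and only if $d_K$ has a positive one-sided derivative at $x$ in some direction.*

(ii) *If $d_H(K_j,K)\to0$, $x_j$ is critical for $K_j$ and $x_j\to x\notin K$, then $x$ is critical for $K$.*

(iii) *The offsets $K^t$, $0<t<\operatorname{wfs}(K)$, are all homeomorphic.*

(iv) *For such $t$, the set $\{d_K\ge t\}$ has positive reach.*

Cobordisms are smooth and compact. If their ends have boundary, they come with a product structure near the side. We write $W_1W_2$ for the result of gluing $W_2$ on top of $W_1$.

**Definition 2.** A cobordism $W$ from $M$ to $M'$ is a *product* if it is diffeomorphic to $M\times[0,1]$ relative to $M$ and the side. It is an *h-cobordism* if the inclusions of $M$ and $M'$ are homotopy equivalences. It is *invertible* if $WW'$ and $W'W$ are products for some cobordism $W'$ from $M'$ to $M$.

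Let $\operatorname{Wh}(M)$ be the direct sum of the Whitehead groups of the fundamental groups of the components of $M$. It vanishes, for example, when these groups are trivial, free or free abelian.

**Proposition 2** (s-cobordism theorem; [25], [23, Essay III]). *Let $\dim M\ge5$. The torsion $\tau(W,M)\in\operatorname{Wh}(M)$ classifies h-cobordisms on $M$ up to diffeomorphism relative to $M$ and the side. Every value occurs, products have torsion zero, and every h-cobordism is invertible. The torsion is that of the Morse complex, over the group ring, of any Morse function on the cobordism.*

The next fact is also classical [27].

**Proposition 3.** *If $W_1W_2$ and $W_2W_3$ are products, then $W_1,W_2,W_3$ are invertible. Every invertible cobordism is an h-cobordism.*

*Proof.* Products are isomorphisms in the cobordism category. So $W_2$ has a left and a right inverse, and the first claim follows. If $W'$ is inverse to $W$, both two-step inclusions in $M\subset W\subset WW'\subset WW'W$ are homotopy equivalences. Hence all three inclusions are. The other end is treated in the same way. ∎

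**Definition 3.** A smooth domain $S'$ is an *h-extension* of a smooth domain $S$ if $S\subset\mathring S'$ and $S'\setminus\mathring S$ is an invertible cobordism from $\partial S$ to $\partial S'$. Its *torsion* is the torsion of this cobordism.

**Proposition 4.** *Let $S'$ be an h-extension of $S$.*

(i) *The sets $S'$ and $\partial S'$ are homotopy equivalent to $S$ and $\partial S$ respectively, and $\mathring S'$ is diffeomorphic to $\mathring S$.*

(ii) *If $d\le3$, then $S'$ is isotopic to $S$.*

(iii) *If $d\ge6$, every element of $\operatorname{Wh}(\partial S)$ is the torsion of an h-extension, which is unique up to isotopy. Torsion zero gives the isotopy class of $S$.*

*Proof.* Let $W=S'\setminus\mathring S$, with inverse $W'$.

(i) The homotopy equivalences follow from Proposition 3. Pairing the terms of $S\cup WW'WW'\cdots$ in the two possible ways identifies this manifold with $\mathring S$ and with $\mathring S'$.

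(ii) An h-cobordism embedded in $\mathbb R^2$, or in $\mathbb R^3$, with full dimension is a product [20, Chapter 10]. Adding a collar does not change the isotopy class.

(iii) Any h-cobordism $W$ on $\partial S$ embeds in an outer collar of $S$, because that collar is diffeomorphic to $WW'$. This gives existence.

Two h-extensions with the same torsion give two embeddings of the same $W$, both equal to the identity on $\partial S$. Each extends to an embedding of $WW'$, by placing $W'$ in an outer collar of the h-extension. Since $WW'$ is a product, these are two outer collars of $\partial S$. They are therefore ambient isotopic relative to $\partial S$, and the isotopy carries one h-extension onto the other. ∎

Our lower bounds concern the following classes.

**Definition 4.** For $0<a<1$, let $\mathcal S(a)$ be the class of smooth domains $S\subset B(0,1/a)$ such that:

1. $\operatorname{wfs}(\partial S)\ge a$;
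2. for all $x\in\partial S$ and $0<r\le a$, both $B(x,r)\cap S$ and $B(x,r)\setminus S$ contain a ball of radius $ar$.

The first condition excludes critical points near the boundary on both sides, and implies $\operatorname{wfs}(S)\ge a$. The second implies that $S$ is partly expandable and that its uniform distribution is standard, in the sense of [2], with constants depending only on $a$ and $d$. Every smooth domain belongs to some $\mathcal S(a)$. Every member of $\mathcal S(a)$ satisfies a rolling ball condition, but no common radius is imposed.

### 2.2 Main results

Fix an enumeration of the smooth domains of the form $\{g\le0\}$, where $g$ is a polynomial with rational coefficients that has $0$ as a regular value. Given $r>0$, let $\hat D_r$ be the first domain $D$ in the list such that
$$\mathcal X_n\subset D\subset\{d_{\mathcal X_n}<r\}\qquad\text{and}\qquad \operatorname{wfs}(D)>3r. \tag{1}$$
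If there is none, let $\hat D_r$ be the unit ball. This defines a measurable estimator. The conditions in (1) are first-order statements over the reals, so for rational data and radius they can be checked by an algorithm. We make no claim of efficiency; see [4] for related hardness results.

**Theorem 1.** *Let $P$ have compact support $S$, let $0<3r<\operatorname{wfs}(S)$, and put $p=\inf_{x\in S}P(B(x,r/4))$. With probability at least $1-p^{-1}e^{-np}$, the following holds.*

*We have $d_H(\hat D_r,S)<r$, and $\hat D_r$ is isotopic to an h-extension of a smooth domain $S^*$ that is homeomorphic to the offsets $S^t$, $0<t<\operatorname{wfs}(S)$. If $S$ is a smooth domain, one can take $S^*=S$. In particular:*

(i) *$\hat D_r$ and $\partial\hat D_r$ are homotopy equivalent to $S^*$ and $\partial S^*$, and the interiors of $\hat D_r$ and $S^*$ are diffeomorphic;*

(ii) *$\hat D_r$ is isotopic to $S^*$ if $d\le3$, or if $d\ge6$ and $\operatorname{Wh}(\partial S^*)=0$.*

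For a standard distribution, $p$ is at least of order $r^d$. So a sample size of order $w^{-d}\ln(1/w)$ suffices when $\operatorname{wfs}(S)\ge w$ and $w$ is small, whatever the curvature.

The next theorem shows that all the ambiguity left by Theorem 1 occurs. The lens space $L=L(5,1)$ embeds in $\mathbb R^5$ [21]. Its normal bundle there is trivial, since $L$ is orientable and the codimension is two.

**Theorem 2.** *Let $S$ be any smooth domain with $d\ge10$, or a tubular neighbourhood of $L\subset\mathbb R^5\subset\mathbb R^d$ with $d\ge8$. There exist $a>0$ and a compact set $S_\infty$ of positive measure with the following property. For every h-extension $S'$ of $S$, there are domains $S'_j\in\mathcal S(a)$, all isotopic to $S'$, such that*
$$|S'_j\,\Delta\, S_\infty|\to0 .$$

By the second condition of Definition 4, any two such sequences also approach each other in Hausdorff distance, and so do their boundaries.

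An *isotopy invariant* is a map $I$ from smooth domains to a countable set that is constant on isotopy classes. Its minimax error probability is
$$R_n(I,a)=\inf_{\hat I}\ \sup_{S\in\mathcal S(a)}P_S^{\otimes n}\big(\hat I\ne I(S)\big),$$
where $P_S$ is the uniform distribution on $S$ and $\hat I$ ranges over measurable functions of the sample.

**Theorem 3.** *Let $d\ge10$ and let $I$ be an isotopy invariant.*

(i) *If $I(S')=I(S)$ whenever $S'$ is an h-extension of $S$, then $R_n(I,a)$ tends to zero exponentially fast for every $a$.*

(ii) *Otherwise there is $a>0$ such that $R_n(I,a)\ge1/2$ for every $n$.*

The homeomorphism type falls in the second case, already in dimension eight.

**Theorem 4.** *Let $d\ge8$. Let $I(S)$ be the homeomorphism type of $S$; if $d$ is even, it may also be the homeomorphism type of $\partial S$. There are $a,c,\gamma>0$ such that:*

(i) *$R_n(I,a)=1$ for every $n$;*

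(ii) *for all small $\rho$, if $\mathcal S(a)$ is restricted to the domains inside and outside which balls of radius $\rho$ roll freely, the minimax error probability is at least $1/4$ for $n\le c\rho^{-\gamma}$.*

In these dimensions, the sample size in a homeomorphism theorem such as that of [2] must therefore grow at least like a power of the inverse rolling radius. This holds for every estimator, even when the weak feature size is bounded below.

## 3 Proof of Theorem 1

### 3.1 Technical lemmas

**Lemma 1.** *Let $F_j\to F$ locally in $C^1$ on an open set $O\subset\mathbb R^d$. Suppose that $\Sigma_j=\{F_j=0\}$ is compact and that $\nabla F_j\neq0$ on $\Sigma_j$. If $x_j$ is critical for $\Sigma_j$, $x_j\to x\in O$ and $d_{\Sigma_j}(x_j)\to0$, then $F(x)=0$ and $\nabla F(x)=0$.*

*Proof.* For large $j$, $F_j$ has constant sign on the open ball of centre $x_j$ and radius $d_{\Sigma_j}(x_j)$. For every nearest point $x'$, the vector $x_j-x'$ is therefore a nonzero multiple of $\nabla F_j(x')$, with a sign independent of $x'$. Since $x_j$ is critical, $0$ is in the convex hull of these gradients. They converge uniformly to $\nabla F(x)$, and $F(x)=\lim F_j(x')=0$. ∎

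**Lemma 2.** *Let $S$ be a smooth domain, let $0<s\le\operatorname{wfs}(S)$, and let $C\subset\{d_S<s\}$ be compact. There is a smooth domain $S_1\subset\{d_S<s\}$ such that $S\cup C\subset\mathring S_1$ and $S_1\setminus\mathring S$ is a product.*

*Proof.* Choose $\max_Cd_S<s_1<s_2<s$. At each point $x$ with $0<d_S(x)\le s_2$, some vector has positive inner product with $x-x'$ for all nearest points $x'$. This condition is convex in the vector and open in $x$.

A partition of unity thus gives a smooth vector field, equal to the gradient of the signed distance near $\partial S$, along which $d_S$ grows at rate at least $\kappa>0$ on $\{0<d_S\le s_2\}$. Multiply it by a nonnegative cutoff equal to $1$ on $S^{s_1}$ and to $0$ off $S^{s_2}$.

Let $S_1$ be the image of $S$ under the flow at a time $T>s_1/\kappa$. Backward trajectories from $C$ reach $S$ before time $T$, so $C\subset\mathring S_1$. Trajectories cross $\partial S$ transversally and at most once, so the flow identifies $S_1\setminus\mathring S$ with $\partial S\times[0,T]$. ∎

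**Lemma 3.** *If two smooth domains $S,S'$ have weak feature size greater than $3r$ and $d_H(S,S')<r$, then $S'$ is isotopic to an h-extension of $S$.*

*Proof.* Apply Lemma 2 to $S'$ with $s=r$, then to $S$ with $s=2r$, then to $S'$ with $s=3r$. We obtain domains
$$S\subset S'_1\subset S_1\subset S'_2,$$
each in the interior of the next. Here $S_1$ is $S$ with a collar added, and $S'_1$ and $S'_2$ are each $S'$ with a collar added.

The cobordism $S'_2\setminus\mathring S'_1$ becomes a product when a collar is attached below it, so it is a product. By Proposition 3, $S_1'$ is an h-extension of $S$. It is isotopic to $S'$. ∎

The next lemma uses the double offsets of [11].

**Lemma 4.** *Suppose that $\mathcal X_n\subset S$, $d_H(\mathcal X_n,S)<r$ and $\operatorname{wfs}(S)>3r$. Then some domain in the list satisfies (1) and is homeomorphic to the small offsets of $S$. If $S$ is a smooth domain, it can be chosen isotopic to $S$.*

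*Proof.* Take $\eta>0$ smaller than $r-d_H(\mathcal X_n,S)$ and than $\operatorname{wfs}(S)-3r$. The set $C=\{d_S\ge\eta\}$ has positive reach. Take $\eta'>0$ smaller than $\eta$ and than this reach, and put $N=\{d_C\ge\eta'\}$. Then
$$S\subset\mathring N,\qquad N\subset\{d_{\mathcal X_n}<r\}.$$

By [16, Section 4], $d_C$ is $C^1$ with unit gradient near $\partial N$. Moreover, every point of $\partial C\cup\{0<d_C<\eta'\}$ lies on a normal segment of length $\eta'$ from $\partial C$ to $\partial N$. On these segments $d_N=\eta'-d_C$. Hence $N^{\eta'}=S^\eta$, and $d_N=d_S-\eta+\eta'$ on $C$.

Proposition 1(i) now gives
$$\operatorname{wfs}(N)\ge\operatorname{wfs}(S)-\eta+\eta'>\max(3r,\eta').$$
The normal segments show that $N$ is homeomorphic to $N^{\eta'/2}$. By Proposition 1(iii), it is then homeomorphic to $N^{\eta'}=S^\eta$. If $S$ is smooth and $\eta$ is small, $N=S^{\eta-\eta'}$ is smooth and isotopic to $S$.

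Write $N=\{g\le0\}$, where $g$ is $C^1$, has $0$ as a regular value, and is a positive constant outside $B(0,R-2)$ for some integer $R$. Approximate $g$ in $C^1$ on $B(0,R+1)$ by rational polynomials, and add $(\|x\|/R)^{2l}$ with $l$ large. This gives polynomials $g_j$ that tend to $g$ in $C^1$ on $B(0,R-1)$ and are positive outside $B(0,R-2)$.

For large $j$, $N_j=\{g_j\le0\}$ is a smooth domain whose boundary is $C^1$-close to $\partial N$. It is homeomorphic to $N$, is isotopic to $N$ in the smooth case, and satisfies the inclusions in (1).

Finally, Lemma 1 prevents critical values of $N_j$ from tending to $0$. Proposition 1(ii) prevents them from accumulating in $(0,3r]$. So $\operatorname{wfs}(N_j)>3r$ for large $j$. ∎

### 3.2 Proof of Theorem 1

Take a maximal family of disjoint balls of radius $r/4$ centred in $S$. It has at most $1/p$ members. With probability at least $1-p^{-1}e^{-np}$ each of them contains an observation, and then $d_H(\mathcal X_n,S)\le3r/4$.

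On this event, let $S^*$ be the domain given by Lemma 4. Both $S^*$ and $\hat D_r$ satisfy (1). Hence $d_H(\hat D_r,S)<r$ and $d_H(\hat D_r,S^*)<r$, and Lemma 3 applies. If $S$ is smooth, we replace $S^*$ by $S$ using the isotopy of Lemma 4. Assertions (i) and (ii) follow from Proposition 4. ∎

## 4 Proof of Theorem 2

We encode a torsion in a function without critical points, and make all these functions $C^2$-close without changing their torsions. We then convert them into domains whose distance functions have no small critical values.

### 4.1 Technical framework and lemmas

Write $\mathbb R^d=\mathbb R^{d-3}\times\mathbb R^2\times\mathbb R$, with coordinates $(q,y,x_d)$ and $y=(y_1,y_2)$.

**Lemma 5.** *After an isotopy, a domain $S$ as in Theorem 2 has the following properties. There is a smooth domain $Q\cong V\times D^k$ in $\mathbb R^{d-3}$, with $V$ a closed manifold and $k\ge2$, such that $S$ coincides with $\{x_d\le0\}$ near $Q\times\{\|y\|\le2\}\times\{0\}$. The inclusion $V\subset\partial S$ induces a bijection on components and isomorphisms on fundamental groups.*

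*Proof.* In the lens space case, take $V=L$ and $k=d-6$. Let $Q\subset \mathring Q'$ be tubular neighbourhoods of $L$ in $\mathbb R^{d-3}$, and round the corners of $Q'\times[-3,3]^2\times[-1,0]$. The result is a tubular neighbourhood of a translate of $L$, with boundary $L\times \mathbb S^{d-4}$.

Now let $d\ge10$. Embed the 2-skeleton of a triangulation of $\partial S$ in $\mathbb R^5$, and let $V$ be the boundary of a smooth regular neighbourhood. The skeleton has codimension three, so the resulting map $V\to\partial S$ induces isomorphisms on $\pi_0$ and $\pi_1$. Since $\dim V=4$ and $d-1\ge9$, we may take this map to be an embedding.

Any two embeddings of $V$ in $\mathbb R^d$ are isotopic. We may thus assume that $V\subset\partial S$ is in its original position in $\mathbb R^5\subset\mathbb R^{d-3}$, where its normal bundle is trivial.

The outer normal of $S$ is a section of the normal sphere bundle of $V$ in $\mathbb R^d$. The fibre has dimension $d-5>4$, so this section is homotopic to the constant section $e_d$. By uniqueness of tubular neighbourhoods, an isotopy makes $S$ coincide with $\{x_d\le0\}$ near $V$. Dilate, and let $Q$ be a tubular neighbourhood of $V$ in $\mathbb R^{d-3}$. ∎

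We identify $\operatorname{Wh}(Q)$ with $\operatorname{Wh}(\partial S)$, and note that $\dim Q\ge5$.

Let $t$ be the last coordinate of $Q\times\mathbb R$. Let $\mathcal F$ be the space of smooth functions on $Q\times\mathbb R$ that are 1-periodic in $t$ and vanish near $\partial Q\times\mathbb R$. Put
$$\mathcal N=\{f\in\mathcal F:\ t+f\text{ has no critical point}\}.$$
For $f\in\mathcal N$ and $b>\sup|f|$, consider
$$\{t\le0\}\subset\{t+f\le b\}\subset\{t\le2b\}\subset\{t+f\le3b\}. \tag{2}$$
The functions $t$ and $t+f$ are proper submersions, so the regions between their levels are products. By Proposition 3,
$$W_f=\{t\ge0,\ t+f\le b\}$$
is an h-cobordism on $Q$. Let $\tau(f)$ be its torsion. Increasing $b$ adds a product, so $\tau(f)$ does not depend on $b$. By Ehresmann's theorem, it is constant along smooth paths in $\mathcal N$.

**Lemma 6.** *The map $\tau:\mathcal N\to\operatorname{Wh}(Q)$ is onto.*

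*Proof.* Let $W$ be an h-cobordism on $Q$ with prescribed torsion and inverse $W'$. Identify $WW'$ with $Q\times[0,1]$, so that $W$ occupies $0\le t\le1/2$ near the side. Repeating this periodically identifies $\cdots WW'WW'\cdots$ with $Q\times\mathbb R$.

The blocks $W'W$ are also products. Choose a height function on one block and translate it to the others, matching collars at the seams. This gives a submersion $\varphi$ with $\varphi(q,t+1)=\varphi(q,t)+1$, equal to $t$ near the side, such that $W=\{t\ge0,\ \varphi\le1/2\}$. Then $f=\varphi-t$ belongs to $\mathcal N$, and $W_f$ is $W$ with a product attached. ∎

The following lemma is the key step.

**Lemma 7.** *There exist a map $\mathcal R:\mathcal N\to\mathcal N$ and a periodic $C^2$ function $f_\infty$, vanishing near $\partial Q\times\mathbb R$, such that for every $f\in\mathcal N$*
$$\tau(\mathcal Rf)=\tau(f)\qquad\text{and}\qquad\|\mathcal R^jf-f_\infty\|_{C^2}\to0.$$

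*Proof. Step 1: a long unknotted tube.* Let $T=D^k\times\mathbb R/\mathbb Z$ with its flat metric, and let $N$ be a large even integer. Consider the $N^3$ grid points
$$\Big(\frac iN-\frac12,\ \frac {i'}N-\frac12,\ 0,\dots,0;\ \frac lN\Big),\qquad 0\le i,i',l<N.$$
Visit each layer $t=l/N$ row by row, step up to the next layer, and visit it in the reverse order. This defines a simple closed polygon of length $N^2$. Round its corners using one fixed model scaled by $1/N$.

We obtain a smooth closed curve $\Gamma$ of length $\ell\ge N^2/2$, parametrised by arclength $s$. It has an embedded tubular neighbourhood $T'\subset\mathring T$ of radius $\delta=\kappa/N$, and curvature at most $1/(2\delta)$, where $\kappa>0$ does not depend on $N$.

Choose a periodic orthonormal normal frame $(\nu_i)$ by parallel transport, correcting the holonomy at constant speed. Put $m=N^3$ and define
$$E:T'\to T,\qquad E\Big(\Gamma(s)+\delta\sum_iz_i\nu_i(s)\Big)=(z,\ ms/\ell).$$
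On $T'$ we have $\|ds\|\le2$ and $\|dz\|=O(N)$, while $m/\ell\le2N$. So $\|DE\|\le\Lambda$ for some $\Lambda\ge2$ of order $N$. Fix $N$ so large that
$$\Lambda^2<m. \tag{3}$$

Along $\Gamma$, the coordinate $t$ is nondecreasing and winds once. Interpolating it linearly to $s/\ell$, and then shrinking the other coordinates to zero, is an isotopy from $\Gamma$ to the core of $T$. Hence there is an isotopy $(\Phi_u)_{0\le u\le1}$ of $T$, starting at the identity and compactly supported in $\mathring T$, such that $\Phi=\Phi_1$ maps the normal disc at $\Gamma(s)$ onto $\frac12D^k\times\{s/\ell\}$.

Lift $T,T',E,\Phi_u$ to $D^k\times\mathbb R$ and take products with $V$, keeping the same names. Now $T=Q\times\mathbb R$, the map $E:T'\to T$ is a diffeomorphism, and $t\circ E=m\,t\circ\Phi$ on $T'$.

*Step 2: the operator.* For $f\in\mathcal F$, let $\mathcal Lf=m^{-1}f\circ E$ on $T'$ and $\mathcal Lf=0$ elsewhere. Then $\mathcal Lf\in\mathcal F$. Put $\psi=t\circ\Phi-t$ and $\mathcal Rf=\psi+\mathcal Lf$. We have
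$$t+\mathcal Rf=\begin{cases}m^{-1}(t+f)\circ E&\text{on }T',\\ t\circ\Phi&\text{elsewhere.}\end{cases} \tag{4}$$
The two expressions agree near $\partial T'$. Therefore $\mathcal R$ maps $\mathcal N$ into itself.

*Step 3: the torsion.* The functions $(t+\mathcal Rf)\circ\Phi_u^{-1}-t$ form a path in $\mathcal N$ from $\mathcal Rf$ to a function $f_1$. By (4), $f_1$ vanishes outside $V\times\frac12D^k\times\mathbb R$. Inside that set, $t+f_1=m^{-1}(t+f)\circ G$, where $G=E\circ\Phi^{-1}$.

The diffeomorphism $G$ multiplies $t$ by $m$ and is the identity on the factor $V$. So $W_{f_1}$ is a copy of $W_f$ with a product attached along its side. Thus $\tau(\mathcal Rf)=\tau(f_1)=\tau(f)$.

*Step 4: convergence.* We have $\mathcal L^jf=m^{-j}f\circ E^j$ on the domain of $E^j$, and $\mathcal L^jf=0$ elsewhere. The chain rule gives $\|DE^j\|\le\Lambda^j$ and
$$\|D^2E^{j+1}\|\le\|D^2E\|\Lambda^{2j}+\Lambda\|D^2E^j\|.$$
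By induction, $\|D^2E^j\|\le\|D^2E\|\Lambda^{2j}$. Consequently
$$\|\mathcal L^jf\|_{C^2}\le C(\Lambda^2/m)^j\|f\|_{C^2}.$$
By (3), $\mathcal R^jf=\sum_{i<j}\mathcal L^i\psi+\mathcal L^jf$ converges in $C^2$ to $f_\infty=\sum_{i\ge0}\mathcal L^i\psi$. This limit does not depend on $f$, and is supported in $T'\cup\operatorname{supp}\psi$. ∎

We now pass from functions to domains. Let $\Sigma=\partial S$, with outer unit normal $\nu$. Identify $\Sigma\times\mathbb R$ with an open neighbourhood of $\Sigma$ by $(\sigma,t)\mapsto\sigma+\lambda(t)\nu(\sigma)$, where $\lambda:\mathbb R\to(-\epsilon,\epsilon)$ is an odd increasing diffeomorphism and $\epsilon$ is small. Over the flat part of $\Sigma$, the variables $x=(q,\lambda(t))$ and $y$ are Euclidean coordinates.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$, equal to $1$ on $\{\|y\|\le1\}$ and supported in $\{\|y\|<2\}$. Put $b=\sup|f_\infty|+1$, and choose $A$ such that
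$$A>8b,\qquad 2A>b\sup\|\nabla\chi\|,\qquad 2A>\sup_{Q\times[-b,b]}\|D^2_x(t+f_\infty)\|. \tag{5}$$
For $\sup|f|<b$, define on $\Sigma\times\mathbb R$
$$F_f(\sigma,t)=t+A(y_2^2-y_1^2)+\chi(y)f(q,t).$$
Here $q$ and $y$ are the coordinates of $\sigma$, and the last term is set to zero unless $\sigma\in Q\times\{\|y\|\le2\}\times\{0\}$.

Let $S_f$ be the compact set that agrees with $\{F_f\le0\}$ in $\Sigma\times\mathbb R$ and with $S$ elsewhere. The functions $F_f-t$ are uniformly bounded. So each $F_f$ is proper, and all the zero sets lie in a fixed compact part of $\Sigma\times\mathbb R$.

Outside the support of the last term, $\partial_tF_f=1$. On that support,
$$\nabla_yF_f=2A(-y_1,y_2)+f\nabla\chi,$$
which by (5) vanishes only at $y=0$. Thus
$$\text{the critical points of }F_f\text{ are those of }t+f,\text{ placed at }y=0. \tag{6}$$
In particular, $S_f$ is a smooth domain when $f\in\mathcal N$. The domain $S_0$, given by $f=0$, is bounded by a graph over $\Sigma$ and is isotopic to $S$.

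**Lemma 8.** *If $f\in\mathcal N$ and $\sup|f|<b$, then $S_f$ is isotopic to the h-extension of $S$ with torsion $-\tau(f)$.*

*Proof.* As in (2), $W=\{F_0\ge0,\ F_f\le b\}$ is an invertible cobordism on $\partial S_0$. The domain $S_0\cup W$ is $S_f$ with a collar added. By Proposition 4(iii), it suffices to compute the torsion of $W$.

Let $u=F_0/(b-\chi f)$, so that $W=\{0\le u\le1\}$. At a point where $u=s$, we have $du=dF_{sf}/(b-\chi f)$. By (6), all critical points of $u$ in $W$ lie over the interior of $Q$, at $y=0$, and in the interior of $W$.

On $Q\times\{\|y\|\le1\}\times\mathbb R$ we have
$$u=u_0(q,t)+\tilde y_2^{\,2}-\tilde y_1^{\,2},\qquad u_0=\frac t{b-f},\qquad \tilde y=y\sqrt{\frac A{b-f}},$$
and $\{0\le u_0\le1\}=W_f$. By (5), these formulas are valid on $\Omega=W_f\times\{\|\tilde y\|\le2\}$.

Add to $u_0$ a $C^1$-small function $e$, supported in the interior of $W_f$, that makes it a Morse function. Add $\chi e$ to $u$. This creates no critical point off $\{y=0\}$.

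Choose a Morse–Smale gradient-like field $\xi_0$ for $u_0$, equal to $\partial_t$ near the side of $W_f$. Choose a gradient-like field for $u$ on $W$ that equals
$$\xi_0+\tilde y_2\partial_{\tilde y_2}-\tilde y_1\partial_{\tilde y_1}$$
on $W\cap\Omega$. The critical points of $u$ are those of $u_0$, with index increased by one.

A trajectory ascending from a critical point has $\tilde y_1=0$, and $u_0$ is positive and nondecreasing along it. As long as $u\le1$, it has $u_0\le1$ and $|\tilde y_2|\le1$. So it stays in $\Omega$ until it leaves $W$, and it can tend to another critical point only if $\tilde y_2=0$.

The connecting trajectories are therefore exactly those of $\xi_0$. They are transverse, by the product form of the field. With product orientations, the Morse complex of $u$ over the group ring is that of $u_0$ shifted by one degree, up to a sign in each degree. Its torsion is $-\tau(f)$. ∎

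**Lemma 9.** *There is $a>0$ such that $S_f\in\mathcal S(a)$ for every $f\in\mathcal N$ sufficiently close to $f_\infty$ in $C^2$.*

*Proof.* Let $Z=\{F_{f_\infty}=0,\ \nabla F_{f_\infty}=0\}$. By (6), $Z$ is a compact subset of $\{y=0\}$ lying in the interior of the box $Q\times\{\|y\|\le1\}\times[-b,b]$. On this box, for $f$ close to $f_\infty$,
$$F_f(x,y)=H(x)+A(y_2^2-y_1^2),\qquad H=t+f,\qquad\|D^2H\|<2A. \tag{7}$$
Since $f\in\mathcal N$, the gradient of $H$ never vanishes.

*Weak feature size.* Suppose that $\operatorname{wfs}(\partial S_f)$ is not bounded below as $f\to f_\infty$ in $\mathcal N$. By Lemma 1, we can find such an $f$ and a critical point $(x,y)$ for $\partial S_f$ that is arbitrarily close to $Z$, at an arbitrarily small distance $r$ from $\partial S_f$. All the points used below then lie in the box.

Assume $F_f(x,y)>0$. The other case follows by changing the sign of $F_f$ and exchanging $y_1$ and $y_2$. Each nearest point $(x',y')$ satisfies, for some $\mu>0$,
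$$x-x'=\mu\nabla H(x'),\qquad y_1-y_1'=-2A\mu y_1',\qquad y_2-y_2'=2A\mu y_2'. \tag{8}$$

If $y_2\ne0$, then $y_2-y_2'$ has the sign of $y_2$ at every nearest point, which contradicts criticality. So $y_2=0$, and $y_2'=0$ at every nearest point.

If $y_1>0$, the symmetry of (7) under $y_1\mapsto-y_1$ gives $y_1'\ge0$, and (8) excludes $y_1'=0$. Then $y_1-y_1'<0$ at every nearest point, again a contradiction. The case $y_1<0$ is symmetric. So $y=0$, and $H(x)>0$.

By (7), the function
$$J(w)=\|w-x\|^2+H(w)/A$$
is strictly convex on $B(x,r)$. At every nearest point, $J(x')=\|x'-x\|^2+y_1'^{\,2}=r^2$. The point $(x,\sqrt{H(x)/A},0)$ belongs to $\partial S_f$, so $J(x)\ge r^2$.

But $x$ is a convex combination of the points $x'$. Strict convexity forces $x'=x$ for each of those with positive weight. Then (8) gives $\nabla H(x)=0$, a contradiction.

*Inner and outer balls.* Outside any fixed neighbourhood of $Z$, the gradient of $F_f$ is bounded below on $\partial S_f$ and its Hessian is bounded, uniformly for $f$ near $f_\infty$. Taylor's formula gives the second condition of Definition 4 there.

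Let $\omega\in\partial S_f$ be close to $Z$, and let $r$ be small. By (7), $D^2F_f(v,v)<0$ whenever $v$ makes an angle less than $\pi/4$ with the $y_1$-axis. Choose a unit vector $e$ on that axis with $\langle\nabla F_f(\omega),e\rangle\le0$.

The ball $B(re/2,r/4)$ consists of such vectors $v$. Its intersection with $\{\langle\nabla F_f(\omega),v\rangle\le0\}$ contains a ball of radius $r/8$. On that ball, $F_f(\omega+v)<0$ by Taylor's formula. This gives the inner ball, and the $y_2$-axis gives the outer one in the same way. Finally, the sets $S_f$ are uniformly bounded. ∎

### 4.2 Proof of Theorem 2

Put $S_\infty=S_{f_\infty}$ and take $a$ from Lemma 9. Let $S'$ be an h-extension of $S$. By Lemma 6, choose $f\in\mathcal N$ such that $-\tau(f)$ is the torsion of $S'$. For large $j$, put $S_j'=S_{\mathcal R^jf}$. By Lemmas 7, 8 and 9, these domains are isotopic to $S'$ and belong to $\mathcal S(a)$.

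The functions $F_{\mathcal R^jf}$ converge uniformly to $F_{f_\infty}$. The zero set of the limit has measure zero, since it is a hypersurface off $\{y=0\}$. Hence $|S_j'\Delta S_\infty|\to0$. The volumes of members of $\mathcal S(a)$ are bounded below, so $|S_\infty|>0$. ∎

## 5 Proof of Theorems 3 and 4

In Theorem 2, $P_{S'_j}^{\otimes n}$ converges to $P_{S_\infty}^{\otimes n}$ in total variation for each fixed $n$. Hence, for every estimator $\hat I$ and every h-extension $S'$ of $S$,
$$\inf_{D\in\mathcal S(a)}P_D^{\otimes n}\big(\hat I=I(D)\big)\le P_{S_\infty}^{\otimes n}\big(\hat I=I(S')\big). \tag{9}$$

### 5.1 Proof of Theorem 3

(i) Take $r=a/4$ and $\hat I=I(\hat D_r)$. For $S\in\mathcal S(a)$ and $x\in S$, the set $S\cap B(x,r/4)$ contains a ball of radius $ar/8$. So Theorem 1 applies with $p\ge(a^3/32)^d$.

(ii) Some domain $S$ has two h-extensions on which $I$ differs, one of them obtained by adding a collar. The two corresponding events on the right of (9) are disjoint, so one has probability at most $1/2$. ∎

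### 5.2 Proof of Theorem 4

(i) Let $S\cong L\times D^{d-3}$ be the tubular neighbourhood in Theorem 2. Both $S$ and $\partial S\cong L\times\mathbb S^{d-4}$ have fundamental group $\mathbb Z/5$, with generator $g$. The element $\upsilon=g+g^{-1}-1$ is a unit of the group ring, with inverse $g^2+g^{-2}-1$. It is fixed by the involution $g\mapsto g^{-1}$. For $i\in\mathbb Z$, let $S^{(i)}$ be the h-extension of $S$ whose torsion is the class of $\upsilon^i$.

We distinguish these domains by Reidemeister torsion, as in [24]. For each of the four nontrivial characters $\zeta$ of $\mathbb Z/5$, the twisted homology of $L$ vanishes. So does that of $S^{(i)}$ and of $\partial S^{(i)}$. Each of these manifolds therefore has a Reidemeister torsion, whose modulus $\Delta_\zeta>0$ is well defined. Homeomorphisms of compact polyhedra have zero Whitehead torsion [6], so the set of the four numbers $\Delta_\zeta$ is a homeomorphism invariant.

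Take $\zeta(g)=e^{2\pi\sqrt{-1}/5}$, and put $\beta=|\zeta(\upsilon)|=1-2\cos(2\pi/5)\in(0,1)$. The inclusion $S\subset S^{(i)}$ has torsion $\upsilon^i$, so
$$\Delta_\zeta(S^{(i)})=\beta^i\Delta_\zeta(S).$$
For an orientable $d$-dimensional h-cobordism, the duality formula reads $\tau(W,M')=(-1)^{d-1}\overline{\tau(W,M)}$ [25, Section 10]. When $d$ is even, it gives
$$\Delta_\zeta(\partial S^{(i)})=\beta^{2i}\Delta_\zeta(\partial S).$$

Thus each value of $I$ is taken by at most four of the domains $S^{(i)}$. The right side of (9) then ranges over the probabilities of infinitely many disjoint events. Their infimum is zero, so $R_n(I,a)=1$.

(ii) Choose $f,f'\in\mathcal N$ corresponding to two domains $S^{(i)}$ with different values of $I$. By (4), there is $\theta\in(0,1)$ such that, for every $h\in\mathcal N$,
$$\min\|\nabla(t+\mathcal Rh)\|\ge\min\big\{\min\|\nabla(t\circ\Phi)\|,\ \theta\min\|\nabla(t+h)\|\big\}.$$
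Together with the computation preceding (6), this shows that $F_{\mathcal R^jf}$ and $F_{\mathcal R^jf'}$ have gradients of norm at least $c_1\theta^j$ on their zero sets. Their Hessians are uniformly bounded near these sets. By Taylor's formula, balls of radius $c_2\theta^j$ roll freely inside and outside both domains.

The two functions differ only over $Q\times\{\|y\|\le2\}$, and there by at most
$$\eta_j=m^{-j}\sup|f-f'|.$$
For fixed $(q,t)$, the set of $y$ with $\|y\|\le2$ and $|F_{\mathcal R^jf}|\le\eta_j$ has area $O(\sqrt{\eta_j})$, uniformly. Indeed, on $\|y\|\le1$ the function is $A(y_2^2-y_1^2)$ plus a constant. On $1\le\|y\|\le2$ its $y$-gradient is bounded below and its Hessian is bounded.

The two uniform distributions are therefore at total variation distance at most $Cm^{-j/2}$. Any estimator errs under one of them with probability at least $(1-Cnm^{-j/2})/2$. Taking the largest $j$ with $c_2\theta^j\ge\rho$ proves (ii), with $\gamma=\ln m/(2\ln(1/\theta))$. ∎

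## 6 Concluding remarks

By Lemma 3 and total boundedness in the Hausdorff metric, the interiors of the members of $\mathcal S(a)$ fall into finitely many diffeomorphism classes. For $d\ge8$ and small $a$, the members themselves fall into infinitely many homeomorphism classes. In this model, the topology of the open support can be estimated uniformly, while that of its closure cannot.

Theorem 1 recovers the isotopy type of every smooth domain when $d\le3$, and Theorem 4 rules out uniform recovery of the homeomorphism type when $d\ge8$. We do not decide the latter question for $4\le d\le7$, and the characterisation in Theorem 3 is not proved for $4\le d\le9$. We also do not determine the best exponent $\gamma$, or whether the guarantees of Theorem 1 can be attained in polynomial time.
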